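# Combining Forecasts at Many Horizons: A Conservation Law for the Cost of Delay

Claude

*Autonomous unpublished manuscript*

## Abstract

Must a forecaster pay for delayed feedback at every horizon? Chen, Gao, Hazell, Lei and Lian (2026) combine $K$ inflation forecasts separately at each horizon $h\le H$, with a regret bound that grows as $\sqrt h$. That rate is optimal for any one horizon. We ask how far the $H$ bounds can be improved together, under absolute loss, for data in $[0,1]$, against experts that switch at most $S$ times in $n$ periods. We summarize the $H$ regrets by a weighted root mean square $\mathcal N$, and compare it with a quantity $U$ of the order of the minimax regret of one problem without delay. There are four main results. First, an explicit rule replaces the sum of the delay costs over horizons by a maximum, for every $n$. Second, one rule keeps $\mathcal N\le 8U$ when $n$ is large relative to $H$, and another keeps $\mathcal N\le(1+\varepsilon)U$ when $K$ is large. Third, as $n\to\infty$ and then $K\to\infty$, the constant one is exact, and $\mathcal N$ determines within a factor $\sqrt2$ which vectors of regrets can be forced. Fourth, every rule that treats the horizons separately is worse by a factor of order at least $\sqrt{\log H}$ as $n\to\infty$.

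## 1 Introduction

What does it cost to forecast far ahead? A forecast made $h$ months before its target cannot be scored for $h$ months, so a rule that learns from its errors works with stale information. This delay multiplies worst-case regret by $\sqrt h$, and no rule avoids the factor (Weinberger and Ordentlich, 2002). But forecasters seldom work at one horizon. They publish a path, and each outcome is forecast many times.

This paper starts from the design of Chen, Gao, Hazell, Lei and Lian (2026), henceforth CGHLL. They combine univariate, macro and microdata forecasts of UK inflation at 24 horizons. Each horizon has its own copy of the Delayed Fixed Share algorithm and its own regret bound. Accuracy is measured by absolute error, and their confirmatory test pools the horizons. This design raises a question that the single-horizon theory leaves open. Each horizon has a worst case, but can all of the worst cases occur on the same data?

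We show that the answer depends on the rule. Let $R_h$ be the regret at horizon $h$, and define

$$
\mathcal N(R)=\Big(\sum_{h=1}^H\omega_h\max_{j\le h}\,(R_j^+)^2\Big)^{1/2},
\qquad
\omega_h=\frac{2}{4h^2-1}\ \ (h<H),\qquad \omega_H=\frac1{2H-1}.
\tag{1}
$$

The weights sum to one. Our benchmark $U$, defined in Section 2, is a regret bound for a single problem with no delay. It is asymptotic to $\sqrt{(n/2)(S+1)\log K}$ as $K\to\infty$. Throughout, the loss is absolute error and the data lie in $[0,1]$.

Our method uses the forecasts still to be issued for a target to correct those already issued. A correction can fail, because it is confined to the range of the experts' forecasts. The main observation is that a horizon whose correction is blocked cannot itself add to regret in the blocked direction. Hence the delay costs of different horizons do not add up.

We report four main results. First, for any weights on the horizons and any sample size, the sum of the delay terms in the usual bounds can be replaced by a maximum (Theorem 1).

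Second, the weights need not be chosen in advance. A single rule guarantees $\mathcal N(R)\le8U$ on all data, once $n$ exceeds a polynomial in $H$. With enough experts, the constant can be reduced to $1+\varepsilon$ (Theorem 2).

Third, this is the limit of improvement. As $n\to\infty$ and then $K\to\infty$, an $(H-1)$-dimensional family of regret vectors with $\mathcal N=U$ can be forced on every rule. So can every vector with $\mathcal N\le U/\sqrt2$. No vector with $\mathcal N>U$ can (Theorem 3). In this sense the cost is conserved. The data can move regret between horizons, but the total is that of one undelayed problem.

Fourth, the gain requires coupling the horizons. One distribution of the data forces regret of order $U\sqrt h$ at every horizon, for every rule that treats them separately and for large $n$ (Theorem 4). Such rules have worst-case $\mathcal N$ of order at least $U\sqrt{\log H}$. This covers the CGHLL rule under any fixed tuning, and also their varying learning rate.

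For the pooled criterion at $H=24$, in the same double limit, the best separate rule has regret $3.36\,U$. The best rule overall has regret between $2.75\,U$ and $2.92\,U$. We do not close this last gap. All results are worst-case statements, and we make no claim about accuracy on the UK data.

**Related literature.** The closest earlier result is that of Weinberger and Ordentlich (2002), who show that running $h$ interleaved copies of an undelayed rule is optimal at a single horizon. Joulani, György and Szepesvári (2013) extend the reduction to variable delays. Korotin, V'yugin and Burnaev (2020) analyze the delayed version of Fixed Share (Herbster and Warmuth, 1998) that CGHLL use. Flaspohler et al. (2021) reduce the delay cost when the missing losses can be guessed well. Each of these papers studies one stream of decisions.

There is also work on several horizons. Korotin, V'yugin and Burnaev (2017) aggregate whole forecast paths under mixable losses, with a bound proportional to the length of the path. Kim, Gibbs, Mahoney and Tibshirani (2026, Appendix F.2) handle several horizons by solving each separately. Kim, Byun, Lee and Jang (2026) combine forecasts under delayed outcomes and rely on the single-delay bounds. We are not aware of an earlier trade-off between the regrets at different horizons.

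Several tools are borrowed. Our undelayed building block uses shifted exponential weights, as in Buchbinder, Chen, Naor and Shamir (2012), written in terms of the work function of metrical task systems (see Blum and Burch, 2000). It avoids the $\log n$ term in the Fixed Share bound, and we claim no novelty for that. The decomposition of absolute error over thresholds is standard (Ehm, Gneiting, Jordan and Krüger, 2016). Theorem 2 uses the no-regret approach to approachability (Blackwell, 1956; Abernethy, Bartlett and Hazan, 2011). The lower bounds build on the coin-tossing argument of Cesa-Bianchi et al. (1997), and on the familiar device of repeating an outcome for the length of the delay.

## 2 Setting

### 2.1 Forecasts, Rules and Regret

There are $n$ target dates, with outcomes $\pi_t\in[0,1]$, and $K\ge2$ experts. Expert $k$ issues a forecast $f^{h,k}_t\in[0,1]$ of $\pi_t$ at origin $t-h$, for each $h\in[H]=\{1,\dots,H\}$. The *data* are the outcomes and the expert forecasts. They are otherwise arbitrary. In particular, an expert's forecasts at different horizons need not be related.

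At origin $s\in\{1-H,\dots,n-1\}$, a *rule* knows the outcomes up to date $s$ and the expert forecasts issued up to date $s$. It issues forecasts $\hat\pi^h_{s+h}$ for all $h$ with $s+h\in[n]$. Rules may depend on $n$, $H$, $K$ and $S$. A rule is *separate* if its horizon-$h$ forecasts use only past outcomes and the experts' horizon-$h$ forecasts.

Let $\ell^h_t=(|\pi_t-f^{h,k}_t|)_{k\le K}$ be the vector of expert losses. As in CGHLL, the regret at horizon $h$ is

$$
R_h=\sum_{t=1}^n|\pi_t-\hat\pi^h_t|-\min_{\sigma}\sum_{t=1}^n\ell^h_{t,\sigma_t},
$$

where $\sigma$ ranges over sequences of experts with at most $S$ switches. Each horizon has its own comparator.

A vector $r\in\mathbb R^H$ is *forceable* if there is a distribution of the data under which every rule has $\mathbb ER_h\ge r_h$ for all $h$.

### 2.2 Units

Let $\mu_K$ be the expected maximum of $K$ independent standard normal variables. Define

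$$
\mathcal C=(S+1)\Big(1+\frac1{\log K}\Big)\log(1+K\log K),\qquad
U=\sqrt{\frac{n\,\mathcal C}2},\qquad
\kappa_K=\frac{\mu_K\sqrt{n(S+1)}}{2U}.
$$

The number $\kappa_K$ depends only on $K$. It is positive, and it tends to one because $\mu_K\sim\sqrt{2\log K}$. Hence it is bounded below by a universal positive constant. Our upper bounds are multiples of $U$, and our lower bounds are multiples of $\kappa_KU$.

The functional $\mathcal N$ is convex, nondecreasing and positively homogeneous. Its weights are characterized by

$$
\sum_{h\ge j}\omega_h=\frac1{2j-1},\qquad j\in[H].
\tag{2}
$$

## 3 Methods: Combining All Horizons at Once

**Roadmap.** We first compute the weights that the forecaster would like to use if there were no delay. We then correct the forecasts toward these weights as they become known. Finally, we choose how to trade the horizons against each other. Proofs are in Appendix A.

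### 3.1 Step 1: Tracking without Delay

A *tracker* has a horizon $h$ and a learning rate $\eta>0$. Set

$$
\delta=\frac1{\log K},\qquad \beta=\frac{\eta}{1+\delta},\qquad d=\frac{\log(1+K/\delta)}{\beta},\qquad
\psi(u)=\frac\delta K\big(e^{\beta u^+}-1\big).
$$

For $W\in\mathbb R^K$, let $z(W)$ be the unique solution of $\sum_k\psi(W_k-z)=1$. Define

$$
p_k(W)=\psi\big(W_k-z(W)\big),\qquad
\phi(W)=\min_z\Big\{z+\sum_k\int_0^{W_k-z}\psi(u)\,du\Big\}.
$$

The tracker keeps a vector of scores, with $W_s=0$ for $s\le0$. When $\pi_s$ is released, it subtracts $\ell^h_s$ from $W_{s-1}$. It then raises any score that lies more than $d$ below the maximum to exactly $d$ below it. The result is $W_s$. This floor plays the role of the sharing step in Fixed Share.

The tracker's weights and its *benchmark loss* are

$$
p_s=p(W_s),\qquad m_s(\ell)=\phi(W_s)-\phi(W_s-\ell).
$$

The benchmark losses $m_{t-1}(\ell^h_t)$ sum to at most the comparator's loss plus $\mathcal C/\eta$. The weights $p_{t-1}$ would come within $\eta/8$ of each benchmark loss. The difficulty is that only $p_{t-h}$ is available when the forecast is made.

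### 3.2 Step 2: Correcting Stale Forecasts

Fix a target $t$. Take finitely many trackers $i$, with horizons $h(i)$ and rates $\eta_i$. Give them *multipliers* $c_i\ge0$, which may depend on $t$ but must be known at origin $t-H$.

We work one threshold at a time. For $x\in[0,1]$, put

$$
e^h(x)=\big(\mathbf 1\{f^{h,k}_t>x\}\big)_{k\le K},\qquad y(x)=\mathbf 1\{\pi_t>x\}.
$$

For $j=H,H-1,\dots,1$, at origin $t-j$, the rule picks a number

$$
a^j(x)\in\big[\min_ke^j_k(x),\ \max_ke^j_k(x)\big].
$$

It picks the one that minimizes the absolute value of the *imbalance*

$$
B_j(x)=\sum_{i:\,h(i)\ge j}\frac{c_i}{\eta_i}\Big(a^{h(i)}(x)-\big\langle p^i_{t-j},e^{h(i)}(x)\big\rangle\Big).
\tag{3}
$$

The imbalance compares all forecasts issued so far for this target with what the latest weights recommend. If no tracker at horizon $j$ has a positive multiplier, any value in the interval may be used. The forecast is

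$$
\hat\pi^j_t=\int_0^1a^j(x)\,dx .
$$

This forecast lies between the lowest and highest expert forecasts at horizon $j$, so it is a weighted average of them. It is also easy to compute. The function $a^j$ is a step function with at most $HK$ jumps, and each value is the clipped root of a linear equation.

Define the surrogate loss and the *excess* of tracker $i$ by

$$
\hat\ell^j_t=\int_0^1|a^j(x)-y(x)|\,dx\ \ge\ |\hat\pi^j_t-\pi_t|,
\qquad
X^i_t=\frac8{\eta_i}\Big(\hat\ell^{h(i)}_t-m^i_{t-1}\big(\ell^{h(i)}_t\big)\Big).
$$

Without corrections, the available bound is $X^i_t\le2h(i)-1$. With them, Lemma 2 gives

$$
\sum_ic_iX^i_t\ \le\ \max_{j\in[H]}\ (2j-1)\sum_{i:\,h(i)\ge j}c_i .
\tag{4}
$$

### 3.3 Step 3: Choosing the Multipliers

By (2), the right side of (4) is at most one if, for each $g\in[H]$, we spread a mass of at most $\omega_g$ over trackers with horizon at most $g$. When the user's weights on the horizons are known, constant multipliers suffice. Otherwise, we use exponential weights to move each mass $\omega_g$ toward the trackers with the largest accumulated excess.

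## 4 Results: The Joint Cost of Delay

We now present the four main results. Every $o(1)$ refers to $n\to\infty$ with all other quantities fixed.

### 4.1 A Maximum in Place of a Sum

**Theorem 1.** *For all $n,H,K,S$, all weights $\lambda_h\ge0$ and all rates $\eta_h>0$, there is a rule such that, on all data,*

$$
\sum_h\lambda_hR_h\ \le\ \sum_h\lambda_h\frac{\mathcal C}{\eta_h}+\frac n8\,\max_{j\in[H]}\ (2j-1)\sum_{h\ge j}\lambda_h\eta_h .
$$

Adding up the bounds of Korotin, V'yugin and Burnaev (2020), on which CGHLL rely, gives the last term $\frac n8\sum_h(2h-1)\lambda_h\eta_h$. The term in Theorem 1 is never larger. When $\lambda_h\eta_h$ is proportional to $\omega_h$, it is smaller by a factor of order $\log H$.

### 4.2 One Rule for All Weightings

**Theorem 2.**

1. *There is $n_0(H)$, polynomial in $H$, such that for all $n\ge n_0(H)$, $K$ and $S$, some rule has $\mathcal N(R)\le8U$ on all data.*
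2. *For each $\varepsilon>0$ there is $K_0(H,\varepsilon)$ such that for all $K\ge K_0(H,\varepsilon)$, $n$ and $S$, some rule has $\mathcal N(R)\le(1+\varepsilon)U$ on all data.*

A bound $\mathcal N(R)\le CU$ contains the single-horizon rates, since (2) gives $R_h\le\sqrt{2h-1}\,\mathcal N(R)$.

It also says that these rates are seldom attained. The horizons in $[h,2h)$ have total weight at least $1/(4h)$. So in any list of horizons in which each is at least twice the previous one, at most $4C^2/\varepsilon^2$ can have $R_h\ge\varepsilon U\sqrt h$. This count does not depend on $H$.

### 4.3 Which Regrets Can Be Forced

For a probability vector $\nu$ on $[H]$, define the *block profile*

$$
b_h(\nu)=\Big(\sum_{L=1}^H\nu_L\frac{\min(h,L)^2}{L}\Big)^{1/2}.
$$

It arises when a fraction $\nu_L$ of the sample consists of unpredictable shocks that last $L$ periods.

**Theorem 3.**

1. *For all $n,H,K,S$, every forceable vector $r$ satisfies $\mathcal N(r)\le U$.*
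2. *For every $\nu$, we have $\mathcal N(b(\nu))=1$, and $(1-o(1))\,\kappa_KU\,b(\nu)$ is forceable.*
3. *For every $r$ with $\mathcal N(r)=1$, the vector $(1-o(1))\,\kappa_KU\,r/\sqrt2$ is forceable.*

The weights $\omega_h$ have a simple reading. The $j$th target of a shock adds $j^2-(j-1)^2=2j-1$ to the variance of the loss at each horizon $h\ge j$. It adds nothing at shorter horizons, where the shock has already been seen. By (2), each target therefore contributes the same amount to $\mathcal N^2$, whatever the length of the shock.

Theorems 2 and 3 show that the minimax value of $\mathcal N(R)/U$ tends to one as $n\to\infty$ and then $K\to\infty$, for all $H$ and $S$.

They also cover every weighting of the horizons. For $\lambda\ge0$, let $\mathcal N^*(\lambda)=\max\{\langle\lambda,r\rangle:\mathcal N(r)\le1\}$. Then $\langle\lambda,R\rangle\le\mathcal N^*(\lambda)\,\mathcal N(R)$. By Theorem 3(3), no rule guarantees less than $(1-o(1))\,\kappa_KU\,\mathcal N^*(\lambda)/\sqrt2$. Thus the rule of Theorem 2(1) is asymptotically within a universal factor of minimax for all weightings at once.

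In the double limit, the rules of Theorem 2(2) are within a factor $\sqrt2$. For the weights $\lambda_h=\omega_hb_h(\nu)$ they attain the exact minimax value, since Cauchy–Schwarz gives $\mathcal N^*(\lambda)=\langle\lambda,b(\nu)\rangle=1$.

### 4.4 Joint versus Separate Combination

**Theorem 4.** *There is a distribution of the data under which every separate rule has*

$$
\mathbb ER_h\ge(1-o(1))\,\kappa_KU\sqrt h\qquad\text{for all }h\in[H].
$$

*Consequently, every separate rule has, on some data,*

$$
\mathcal N(R)\ \ge\ (1-o(1))\,\kappa_KU\Big(\sum_{j=1}^H\frac1{2j-1}\Big)^{1/2}\ \ge\ (1-o(1))\,\kappa_KU\sqrt{\tfrac12\log(2H+1)} .
$$

*Conversely, some separate rule has $R_h\le U\sqrt h$ for all $h$, on all data.*

In the example, the experts at each horizon reveal how several future outcomes are related, but not their common sign. This information is useless at that horizon. It would be useful at a shorter one, once the first of those outcomes is released, but a separate rule never passes it on.

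## 5 Implications for Horizon-Pooled Comparisons

The confirmatory test of CGHLL averages losses over horizons. The matching regret is $\bar R=H^{-1}\sum_hR_h$.

**Corollary 5.** *For all $n,H,K,S$, some rule has, on all data,*

$$
\bar R\le U\sqrt{\frac{(H+1)(2H+1)}{6H}} .
$$

*Every rule has, on some data,*

$$
\bar R\ge(1-o(1))\,\kappa_KU\,\max_{L\in[H]}\sqrt L\Big(1-\frac{L-1}{2H}\Big).
$$

For large $H$, the two coefficients are about $0.577\sqrt H$ and $0.544\sqrt H$. By Theorem 4, the coefficient for the best separate rule is about $0.667\sqrt H$. Table 1 reports the values for the 24 horizons of CGHLL.

**Table 1: Worst-Case Regret at $H=24$, in Units of $U$**

| | $\mathcal N(R)$ | $\bar R$ |
|---|---|---|
| Delayed exponential weights, published bound | 2.04 | 4.62 |
| Best separate rule, exact value | 1.60 | 3.36 |
| Joint rules of this paper, upper bound | 1 | 2.92 |
| Any rule, lower bound | 1 | 2.75 |

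*Notes:* Entries are limits as $n\to\infty$ and then $K\to\infty$. The first row takes $S=0$ and uses the bound $\sqrt{(n/2)(2h-1)\log K}$, which follows from Theorem 1 of Korotin, V'yugin and Burnaev (2020) with the best rate at each horizon. The other rows hold for every fixed $S$.

These limits do not describe the application in CGHLL, where $n=215$ and $K=3$. Theorem 1 and the upper bound in Corollary 5 hold at that size. The lower bounds and Theorem 2 require much larger problems.

## 6 Conclusion

This paper asks how far horizon-by-horizon regret guarantees can be improved. For bounded data and absolute loss, the horizons share one budget, which is the regret of a single problem without delay. The constant is exact in the limit of long samples and many experts. Rules that treat the horizons separately exceed the budget by a factor of order at least $\sqrt{\log H}$.

Two questions remain. One is the exact boundary of the forceable set away from the block profiles, which we locate only within a factor $\sqrt2$. The other is whether corrections across horizons improve accuracy in macroeconomic samples.

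## Appendix A: Theory of Multi-Horizon Combination

### A.1 Preliminary results

The first lemma collects the properties of a tracker. We omit its horizon from the notation.

**Lemma 1.** *For all $s$ and all $e,\ell\in[0,1]^K$:*

- *(a) $|\langle p_s-p_{s-1},e\rangle|\le\eta/4$.*
- *(b) The function $m_s$ is concave, and $\min_k\ell_k\le m_s(\ell)\le\langle p_s,\ell\rangle\le m_s(\ell)+\eta/8$.*
- *(c) If $\sigma$ has at most $S$ switches, then $\sum_{t=1}^n\{m_{t-1}(\ell_t)-\ell_{t,\sigma_t}\}\le\mathcal C/\eta$. The same sum over any interval of dates is at most $2\mathcal C/\eta$.*

*Proof.* The minimand defining $\phi$ is jointly convex and continuously differentiable in $(W,z)$, and its unique minimizer is $z(W)$. So $\phi$ is convex and $\nabla\phi=p$.

Since $\psi(d)=1$, we have $z(W)\ge\max W-d$. Together with the trial value $z=\max W$, this gives

$$
\max W-d\le\phi(W)\le\max W.
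\tag{A.1}
$$

It also shows that raising coordinates to $\max W-d$ changes none of $z$, $p$ and $\phi$. Hence $p_s=p(W_{s-1}-\ell_s)$ and $\phi(W_s)=\phi(W_{s-1}-\ell_s)$.

The map $z$ is nondecreasing and commutes with adding a constant to all coordinates. So $z$ and $p$ are Lipschitz along the segment $W-\tau\ell$, $\tau\in[0,1]$. For almost every $\tau$,

$$
\dot p_k=-\beta v_k(\ell_k+\dot z),\qquad v_k=(p_k+\delta/K)\,\mathbf 1\{p_k>0\}.
$$

Since $\sum_k\dot p_k=0$, the number $-\dot z$ is the mean of $\ell$ under the distribution $v/\|v\|_1$. Taking covariances under this distribution,

$$
\Big|\frac{d}{d\tau}\langle p,e\rangle\Big|=\beta\,\|v\|_1\,|\mathrm{Cov}(e,\ell)|\le\frac{\beta(1+\delta)}4=\frac\eta4 .
\tag{A.2}
$$

Integrating (A.2) proves (a).

Convexity of $\phi$ gives the concavity of $m_s$ and the middle inequality in (b). The other two inequalities follow from $m_s(\ell)=\int_0^1\langle p(W_s-\tau\ell),\ell\rangle\,d\tau$ and from (A.2) with $e=\ell$.

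For (c), the benchmark losses over $t_1<t\le t_2$ sum to $\phi(W_{t_1})-\phi(W_{t_2})$. We have $W_t\ge W_{t-1}-\ell_t$, and any two coordinates of $W_t$ differ by at most $d$. Following the path $\sigma$ therefore gives

$$
W_{t_2,\sigma_{t_2}}\ge W_{t_1,\sigma_{t_1+1}}-\sum_{t_1<t\le t_2}\ell_{t,\sigma_t}-Sd .
$$

By (A.1), $\phi(W_{t_2})\ge W_{t_2,\sigma_{t_2}}-d$ and $\phi(W_{t_1})\le W_{t_1,\sigma_{t_1+1}}+d\,\mathbf 1\{t_1>0\}$. The sum in (c) is thus at most $(S+1)d$ when $t_1=0$, and at most $(S+2)d$ otherwise. Finally, $(S+1)d=\mathcal C/\eta$. ∎

The next lemma is the main step.

**Lemma 2.** *Consider the rule of Section 3.2.*

- *(a) Inequality (4) holds for every target and every outcome.*
- *(b) Suppose that there is one tracker per horizon, indexed by that horizon, and that $\sum_jc_j\le1$. Let a horizon with $c_j=0$ use the uncorrected value $a^j=\langle p^j_{t-j},e^j\rangle$. Then $|X^j_t|\le2j-1$ if $c_j=0$, and $|X^j_t|\le4H/c_j$ otherwise.*

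*Proof.* (a) Coordinatewise, $\ell^h_t=\int_0^1|e^h(x)-y(x)|\,dx$. By concavity of $m^i_{t-1}$ and Jensen's inequality,

$$
\sum_ic_iX^i_t\le8\int_0^1\sum_i\frac{c_i}{\eta_i}\Big\{|a^{h(i)}-y|-m^i_{t-1}\big(|e^{h(i)}-y|\big)\Big\}\,dx .
$$

We bound the integrand at a fixed $x$. Discard all trackers with zero multiplier, and all horizons left without a tracker. The construction on the remaining horizons is invariant under $(a,e,y)\mapsto(1-a,1-e,1-y)$. So we may assume that $y=0$. The integrand is then

$$
\sum_i\frac{c_i}{\eta_i}\Big\{a^{h(i)}-m^i_{t-1}\big(e^{h(i)}\big)\Big\}.
\tag{A.3}
$$

By Lemma 1(b), a horizon with $a^h=\min_ke^h_k$ contributes only nonpositive terms. If every horizon is of this kind, we are done.

Otherwise, let $j$ be the smallest horizon with $a^j>\min_ke^j_k$. Then $B_j\le0$, since a positive imbalance could have been reduced by lowering $a^j$. The terms with $h(i)<j$ are nonpositive. By Lemma 1(b) and then Lemma 1(a), the sum (A.3) is at most

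$$
B_j+\sum_{i:\,h(i)\ge j}\frac{c_i}{\eta_i}\Big\{\big\langle p^i_{t-j}-p^i_{t-1},e^{h(i)}\big\rangle+\frac{\eta_i}8\Big\}
\ \le\ \Big(\frac{j-1}4+\frac18\Big)\sum_{i:\,h(i)\ge j}c_i .
$$

Taking the maximum over $j$ and integrating proves (4).

(b) Let $a^j_0=\langle p^j_{t-j},e^j\rangle$. Its surrogate loss is $\langle p^j_{t-j},\ell^j_t\rangle$. By Lemma 1, this is within $(2j-1)\eta_j/8$ of $m^j_{t-1}(\ell^j_t)$, which settles the case $c_j=0$.

Now fix $x$. Let $B^0_j$ be the value of (3) when $a^j$ is replaced by $a^j_0$, and set $B_{H+1}=0$. Since $a^j_0$ is feasible, $|B_j|\le|B^0_j|$. By Lemma 1(a), $|B^0_j|\le|B_{j+1}|+1/4$. Hence $|B^0_j|\le H/4$.

When $c_j>0$, the imbalance is affine in $a^j$ with slope $c_j/\eta_j$, and $a^j$ lies between $a^j_0$ and the root. So $|a^j-a^j_0|\le\eta_jH/(4c_j)$ for every $x$. It follows that $|X^j_t|\le2H/c_j+2j-1\le4H/c_j$. ∎

### A.2 Roadmap of the proofs

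We say that a tracker has *scale* $\rho>0$ if $\eta=2\mathcal C/(\rho U)$. Then

$$
\frac{\mathcal C}{\eta}=\frac{\rho U}2,\qquad\frac8\eta=\frac{2\rho n}U .
\tag{A.4}
$$

By Lemma 1(c), a tracker $i$ with horizon $h$ and scale $\rho$ satisfies

$$
\frac1n\sum_{t=1}^nX^i_t\ \ge\ \frac{2\rho R_h}U-\rho^2 .
\tag{A.5}
$$

Section A.3 applies Lemma 2 with constant multipliers. Section A.4 lets the multipliers adapt. Section A.5 constructs the lower bounds, and Section A.6 states the standard results that we use.

### A.3 Upper bounds with constant multipliers

**Proof of Theorem 1.** Use one tracker per horizon, with rate $\eta_h$ and multiplier $c_h=\lambda_h\eta_h$. By (4), for each $t$,

$$
\sum_h\lambda_h\big\{\hat\ell^h_t-m^h_{t-1}(\ell^h_t)\big\}\le\frac18\max_j\,(2j-1)\sum_{h\ge j}\lambda_h\eta_h .
$$

Sum over $t$ and apply Lemma 1(c). ∎

**Proof of Theorem 3(1).** We may assume that $\mathcal N(r)>0$. For each $g\in[H]$, choose $h_g\le g$ attaining $\max_{j\le g}r_j$, and put $\rho_g=r^+_{h_g}/\mathcal N(r)$. Then $\sum_g\omega_g\rho_g^2=1$.

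For each $g$ with $\rho_g>0$, use a tracker with horizon $h_g$, scale $\rho_g$ and multiplier $\omega_g$. By (2), the right side of (4) is at most one. So (A.5) gives, on all data,

$$
\sum_g\omega_g\Big(\frac{2\rho_gR_{h_g}}U-\rho_g^2\Big)\le1 .
$$

Taking expectations under a distribution that forces $r$ yields $2\mathcal N(r)/U-1\le1$. ∎

**Proof of the upper bound in Corollary 5.** Let $J=\lfloor H/2\rfloor+1$, which maximizes $(2j-1)(H-j+1)$ over the integers $j$. Put

$$
c_h=\frac2{4h^2-1}\quad(h<J),\qquad c_h=\frac1{(2J-1)(H-J+1)}\quad(J\le h\le H).
$$

Then $(2j-1)\sum_{h\ge j}c_h\le1$ for all $j$. Summing directly, for even and for odd $H$,

$$
\sum_h\frac1{c_h}=\frac{H(H+1)(2H+1)}6-\frac{J-1}2 .
$$

Apply Theorem 1 with $\lambda_h=1/H$ and $\eta_h=uHc_h$. This gives

$$
\bar R\le\frac{\mathcal C}{uH^2}\sum_h\frac1{c_h}+\frac{nu}8 .
$$

The minimum over $u>0$ is $(U/H)\big(\sum_h1/c_h\big)^{1/2}$, which is at most the stated bound. ∎

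**Proof of the last claim in Theorem 4.** At horizon $h$, run a different tracker on each residue class of targets modulo $h$. Forecast with the weighted average of the experts. Each tracker sees all of its earlier losses in time. By convexity of the loss and Lemma 1(b,c),

$$
R_h\le\frac{h\,\mathcal C}\eta+\frac{\eta n}8 .
$$

The minimum over $\eta$ is $U\sqrt h$. ∎

### A.4 Upper bounds with adaptive multipliers

**Proof of Theorem 2(2).** We may assume that $\varepsilon\le1$. At each horizon, run trackers with scales $\varepsilon/2,2(\varepsilon/2),\dots,\bar\rho$, where $\bar\rho$ is the first such multiple that is at least $\sqrt{2H}$. Let $N$ be one plus the total number of trackers. Both $N$ and $\bar\rho$ depend only on $H$ and $\varepsilon$.

For each $g\in[H]$, apply Proposition 6 of Section A.6. The actions are the trackers with horizon at most $g$, with gains $X^i_t$, and a null action with gain zero. By (A.4), the gains are bounded in absolute value by $2\bar\rho n/U$. Call the resulting distributions $\theta^g_t$.

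For target $t$, use the multipliers $c_i=\sum_g\omega_g\theta^g_t(i)$. They are known at origin $t-H$. By (2) and (4), $\sum_ic_iX^i_t\le1$. Summing over $t$ and applying Proposition 6,

$$
\sum_g\omega_g\max_{i:\,h(i)\le g}\Big(\frac1n\sum_tX^i_t\Big)^+\le1+\Delta,
\qquad
\Delta=4\bar\rho\sqrt{\frac{H\log N}{\mathcal C}} .
\tag{A.6}
$$

Suppose that $\mathcal N(R)>0$. Put $R^*_g=\max_{j\le g}R^+_j$ and $\rho_g=R^*_g/\mathcal N(R)$. Then $\sum_g\omega_g\rho_g^2=1$, and $\rho_g\le\sqrt{2g-1}$ by (2).

Round $\rho_g$ up to a multiple $\rho'_g$ of $\varepsilon/2$. If $\rho_g>0$, apply (A.5) to the tracker of scale $\rho'_g$ at a horizon attaining $R^*_g$. By the triangle inequality, the left side of (A.6) is then at least

$$
\sum_g\omega_g\Big(\frac{2\rho'_gR^*_g}U-\rho_g'^{\,2}\Big)\ge\frac{2\mathcal N(R)}U-\Big(1+\frac\varepsilon2\Big)^2 .
$$

Hence $\mathcal N(R)/U\le1+5\varepsilon/8+\Delta/2$. Since $\mathcal C\ge\log K$, we have $\Delta\le\varepsilon/2$ for all $K\ge K_0(H,\varepsilon)$. ∎

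The error $\Delta$ is too large when $K$ is small. For the first part of the theorem we therefore use only one tracker per horizon at a time, so that Lemma 2(b) bounds the gains.

**Proof of Theorem 2(1).** Put $M=80H^3$. Choose $n_0(H)$ so that, for $n\ge n_0(H)$,

$$
HM\le\frac n{10},\qquad M\sqrt{2nH\log\{H(n+1)\}}\le\frac n{10}.
\tag{A.7}
$$

A polynomial in $H$ suffices.

*Step 1: epochs.* At each horizon, run trackers of scales $1,2,4,\dots$ from the first date. Divide the targets into consecutive epochs $q=0,1,\dots$, separately for each horizon. In epoch $q$, the tracker of scale $2^q$ is the active one. Write $X^h_t$ for the excess of the active tracker.

Suppose that the sum of $X^h_t$ within epoch $q$ first reaches $4^qn$ at date $t_0$. Then epoch $q+1$ begins with target $t_0+H$. The active tracker for any target $t$ is thus known at origin $t-H$.

*Step 2: multipliers.* For each $g$, apply Proposition 6 to the actions $(h,T)$ with $h\le g$ and $0\le T\le n$. The gain of $(h,T)$ at date $t$ is $X^h_t\mathbf 1\{t\le T\}$. Call the distributions $\theta^g_t$, and put

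$$
\tilde c_h=\sum_g\omega_g\,\theta^g_t\{(h,T):T\ge t\},\qquad
c_h=\tilde c_h\,\mathbf 1\Big\{\tilde c_h\ge\frac1{20H^2}\Big\}.
$$

For target $t$, use the rule of Lemma 2(b) with the active trackers and the multipliers $c_h$. That lemma gives $|X^h_t|\le M$ for all $h$, so Proposition 6 applies with this bound.

By (2) and (4), $\sum_hc_hX^h_t\le1$. The horizons with $c_h=0$ have $|X^h_t|\le2H$, so $\sum_h\tilde c_hX^h_t\le1.1$. Let $X^*_h=\max_{0\le T\le n}\sum_{t\le T}X^h_t$. Proposition 6 and (A.7) give

$$
\sum_g\omega_g\max_{h\le g}X^*_h\le1.2\,n .
\tag{A.8}
$$

*Step 3: regret.* Fix $h$, and let $Q$ be its last epoch containing a target. An epoch has at most $H$ targets from its crossing date onward. So, by (A.7), the total excess in epoch $q$ is at most $1.1\cdot4^qn$. It is nonnegative if $q<Q$.

If $Q\ge1$, summing up to the crossing date of epoch $Q-1$ gives $X^*_h\ge4^{Q-1}n$. In all cases, therefore,

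$$
4^Q\le1+\frac{4X^*_h}n .
$$

By (A.4), the surrogate loss in epoch $q$ exceeds the benchmark loss by at most $0.55\cdot2^qU$. By the interval bound in Lemma 1(c), the benchmark loss in that epoch exceeds the comparator's loss by at most $2^qU$. Summing over epochs gives $R_h\le3.1\cdot2^QU$. Hence

$$
(R^+_h)^2\le9.61\,U^2\Big(1+\frac{4X^*_h}n\Big).
$$

By (A.8), $\mathcal N(R)^2\le9.61\cdot5.8\,U^2<64\,U^2$. ∎

### A.5 Lower bounds

In both constructions, we take $S+1$ consecutive stretches of $\bar n=\lfloor n/(S+1)\rfloor$ targets. The comparator may use the best expert on each stretch.

**Proof of Theorem 3(2).** The profile $b(\nu)$ is nondecreasing in $h$. By (2),

$$
\sum_h\omega_h\min(h,L)^2=\sum_{j\le L}(2j-1)\sum_{h\ge j}\omega_h=L .
$$

So $\mathcal N(b(\nu))=1$.

In each stretch, place $\lfloor\bar n\nu_L/L\rfloor$ blocks of $L$ consecutive targets for each $L$, with all blocks disjoint. Outside the blocks, set all outcomes and expert forecasts to zero. For each block $I$, draw independent fair bits $\zeta_I,\gamma_{I,1},\dots,\gamma_{I,K}$. For $t\in I$, set

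$$
\pi_t=\zeta_I,\qquad
f^{h,k}_t=\begin{cases}\gamma_{I,k}&\text{if }t-h<\min I,\\ \zeta_I&\text{otherwise.}\end{cases}
$$

Fix a horizon $h$. The first $\min(h,|I|)$ targets of $I$ are forecast before the block begins. Everything known at those origins, at any horizon, is independent of $\zeta_I$. So every rule has expected loss at least $1/2$ on each of these targets.

Expert $k$ loses $\min(h,|I|)(1-\xi_{I,k})/2$ on the whole block, where $\xi_{I,k}=1-2|\zeta_I-\gamma_{I,k}|$. The $\xi_{I,k}$ are independent fair signs. Hence

$$
\mathbb ER_h\ge\frac{S+1}2\,\mathbb E\max_k\sum_I\min(h,|I|)\,\xi_{I,k},
$$

where $I$ ranges over the blocks of one stretch. The squared coefficients sum to $\bar n\,b_h(\nu)^2+O(1)$. By Proposition 7, the right side equals

$$
(1-o(1))\,\frac{S+1}2\sqrt{\bar n}\,\mu_K\,b_h(\nu)=(1-o(1))\,\kappa_KU\,b_h(\nu).\qquad∎
$$

**Proof of Theorem 3(3).** Let $r^*_h=\max_{j\le h}r^+_j$ and $r^*_0=0$. Put

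$$
\nu_L=\frac{(r^*_L)^2-(r^*_{L-1})^2}{2L-1}.
$$

By (2) and summation by parts, $\sum_L\nu_L=\mathcal N(r)^2=1$. Moreover,

$$
b_h(\nu)^2\ge\sum_{L\le h}L\nu_L\ge\tfrac12(r^*_h)^2 .
$$

Now apply Theorem 3(2). ∎

**Proof of the lower bound in Corollary 5.** Apply Theorem 3(2) with $\nu$ concentrated on one length $L$. Then

$$
\frac1H\sum_hb_h(\nu)=\frac1{H\sqrt L}\sum_h\min(h,L)=\sqrt L\Big(1-\frac{L-1}{2H}\Big).\qquad∎
$$

**Proof of the lower bounds in Theorem 4.** Let the outcomes be independent fair bits. For each horizon $h$, place $\lfloor\bar n/h\rfloor$ disjoint blocks of length $h$ in each stretch. Draw further independent fair bits $\gamma^h_{I,k}$. For $t$ in a block $I$ of horizon $h$, set

$$
f^{h,k}_t=\pi_t+\gamma^h_{I,k}\pmod 2 .
$$

For all other targets, set $f^{h,k}_t=1/2$.

Fix $h$ and $t\in I$. At origin $t-h$, no outcome in $I$ has been released. Consider flipping all outcomes in $I$ together with all the bits $\gamma^h_{I,k}$. This map preserves the distribution. It leaves the released outcomes and all horizon-$h$ expert forecasts unchanged, and it flips $\pi_t$. So a separate rule has expected loss at least $1/2$ at $t$. The same holds outside the blocks, where $\pi_t$ is independent of what the rule sees and every expert loses $1/2$.

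Expert $k$ loses $h\gamma^h_{I,k}$ on $I$. With $\xi_{I,k}=1-2\gamma^h_{I,k}$, and $I$ ranging over one stretch, Proposition 7 gives

$$
\mathbb ER_h\ge\frac{S+1}2\,\mathbb E\max_k\sum_Ih\,\xi_{I,k}=(1-o(1))\,\kappa_KU\sqrt h .
$$

One distribution serves for all $h$. Since $\mathcal N$ is convex, $\mathbb E\,\mathcal N(R)\ge\mathcal N(\mathbb ER)$. The bound on $\mathcal N(R)$ now follows from monotonicity and (2), which gives

$$
\sum_h\omega_hh=\sum_{j=1}^H\frac1{2j-1}\ge\frac12\log(2H+1).\qquad∎
$$

### A.6 Miscellany

The first proposition is the standard bound for exponential weights (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2), applied to $H$ interleaved copies as in Weinberger and Ordentlich (2002).

**Proposition 6.** *Consider at most $N$ actions, with gains $G_t(a)\in[-M,M]$ at dates $t\in[n]$. There is a method of choosing distributions $\theta_t$ on the actions, using only the gains up to date $t-H$, such that for every sequence of gains,*

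$$
\max_a\sum_tG_t(a)-\sum_t\langle\theta_t,G_t\rangle\le M\sqrt{2nH\log N}.
$$

The second proposition follows from the Lindeberg central limit theorem. Bounded second moments supply the uniform integrability. For equal coefficients, and for the asymptotics of $\mu_K$, see Cesa-Bianchi and Lugosi (2006, Appendix A).

**Proposition 7.** *Fix $K$. Let $\xi_{I,k}$ be independent fair signs, and let $w_I$ be uniformly bounded coefficients with $\sum_Iw_I^2\to\infty$. Then*

$$
\mathbb E\max_{k\le K}\sum_Iw_I\xi_{I,k}=(\mu_K+o(1))\Big(\sum_Iw_I^2\Big)^{1/2}.
$$

*Moreover, $\mu_K/\sqrt{2\log K}\to1$ as $K\to\infty$.*
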